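# Optimal Threshold Probability and Right Continuous Stationary Policies in Semi-Markov Decision Processes without Transience

Claude

*Autonomous unpublished manuscript*

**Abstract:** We minimize the probability that the total undiscounted reward of a countable semi-Markov decision process does not exceed a threshold. The target set need not be reached, and rewards may be unbounded and of either sign. We prove that for every $\varepsilon>0$ one right continuous stationary policy is $\varepsilon$-optimal, in the multiplicative sense, at every state and every real threshold. We also give a necessary and sufficient condition for the optimality equation to have a unique solution, and we obtain stationary optimal policies under a condition weaker than transience. An example shows that a right continuous optimal policy may fail to exist even in a transient model.

**AMS Subject Classification:** 90C40, 60K15

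**Key Words:** semi-Markov decision process, threshold probability, optimality equation, uniformly nearly optimal policy, right continuous policy

## 1. Introduction

Threshold probability problems ask for a policy $\pi$ minimizing $P_i^\pi(V\le w)$, where $V$ is a total reward, $i$ an initial state and $w$ a threshold. White [16] and Wu and Lin [17] treat discounted Markov decision processes, using the remaining threshold as a second state variable. Ohtsubo [9] treats finite undiscounted processes with a target set.

Sakaguchi and Ohtsubo [11] pass to semi-Markov processes with countably many states. They assume finite action sets, bounded nonnegative reward rates, and *transience*: every policy reaches the target almost surely. Their main result [11, Theorem 3.2] asserts that the optimality equation has a unique solution and that a right continuous stationary optimal policy exists. Huang and Guo [7] study the case where $V$ is the first passage time. Wen, Cui and Huo [15] replace the first arrival condition by non-explosion in a discounted model, and Bhabak et al. [2] study partially observable discounted games with nonnegative rewards.

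Without transience, the problem belongs to positive dynamic programming, where optimal policies need not exist. Ornstein [10] proves that on a countable state space there is a stationary policy which is nearly optimal at all states at once. Mayr and Munday [8] encode the accumulated reward in the state when only countably many reward levels can be reached. The space of pairs $(i,w)$ is uncountable, however, and Blackwell and Ramakrishnan [3] show that Ornstein's theorem fails on Borel spaces, even with three actions. The substitutes known there hold almost everywhere (Sudderth [13], Frid [6], Dubins, Maitra and Sudderth [4]) or assume that one measure dominates all transition laws (Schäl and Sudderth [12]). Domination fails for the pairs $(i,w)$ as soon as one reward distribution has an atom. None of these results gives right continuity.

Our aim is to remove the hypotheses of [11, Theorem 3.2]. We allow countable action sets and unbounded rewards of either sign, and we do not assume transience. Write $F^\pi$ for the threshold probability and $F^*$ for its infimum. Our main result, Theorem 4.1, gives for each $\varepsilon>0$ a nonrandomized right continuous stationary policy $\pi$ with
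$$1-F^\pi(i,w)\ \ge\ (1-\varepsilon)\bigl(1-F^*(i,w)\bigr)\qquad\text{for all } i \text{ and all real } w .$$
Theorem 3.1 shows that the optimality equation has a unique solution if and only if $F^*(i,w)$ never exceeds the infimum over policies of the probability of reaching the target from $i$. Theorem 3.2 gives a stationary optimal policy under a condition which covers the models of [11] and also every finite model with nonnegative rewards.

One cannot take $\varepsilon=0$ in the main result, even under all the hypotheses of [11]. Example 5.1 shows that the right continuity asserted in [11, Theorem 3.2(ii)] can fail. The other assertions of that theorem are special cases of Theorems 3.1 and 3.2.

## 2. Notations and Formulation

The model consists of the following data.

(i) The state space $S$ is countable, and $B\subset S$ is a nonempty target set.

(ii) The set $A(i)$ of actions at $i$ is nonempty and countable.

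(iii) $Q^a_{ij}(t)$ is the probability that, after action $a$ at $i$, the sojourn lasts at most $t$ and the next state is $j$. Sojourn times are positive and finite. We put $p^a_{ij}=Q^a_{ij}(\infty)$.

(iv) The reward rate $r(i,a,t)$ is real and locally integrable in $t$, the time since the last decision. A sojourn of length $t$ earns $\int_0^t r(i,a,u)\,du$.

Let $q^a_{ij}(dy)$ be the image of $Q^a_{ij}(dt)$ under $t\mapsto\int_0^t r(i,a,u)\,du$. Only these measures enter the proofs, and they may be arbitrary. Rewards are counted until $B$ is reached, so we take $B$ to be closed and reward-free.

Let $X_n,A_n,Y_n$ be the state, action and reward of the $n$-th sojourn, $n\ge0$. For an initial threshold $w$ put
$$V_n=\sum_{k<n}Y_k,\qquad Z_n=(X_n,\,w-V_n),\qquad \nu=\inf\{n: X_n\in B\}.$$
The process $Z_n$ takes values in $S_R=S\times\mathbb R$. We treat two cases together.

*Case I.* The rewards are nonnegative and $V=\lim_n V_n\in[0,\infty]$, as in [11]. We put $\varphi(i,w)=I_{\{w<0\}}$.

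*Case II.* The rewards have arbitrary signs, and $V=V_\nu$ if $\nu<\infty$. Never reaching the target counts as failure, that is, $V=-\infty$ if $\nu=\infty$. We put $\varphi(i,w)=I_{\{i\in B,\ w<0\}}$.

In both cases $\varphi(Z_n)\uparrow I_{\{V>w\}}$.

A policy is a sequence of Borel decision rules, which may be randomized and may depend on the history. For $x=(i,w)$ define
$$F^\pi(x)=P_x^\pi(V\le w),\qquad F^*(x)=\inf_\pi F^\pi(x),\qquad \rho(i)=\inf_\pi P^\pi_x(\nu<\infty).$$
The last infimum does not depend on $w$. Randomized policies are mixtures of nonrandomized ones, so allowing them changes neither infimum. The transience assumption of [11] is $\rho\equiv1$.

A policy is *optimal* if $F^\pi=F^*$ on $S_R$. A *stationary* policy $f^\infty$ uses $A_n=f(Z_n)$, where $f$ is Borel and $f(i,w)\in A(i)$. It is *right continuous* if, for every $(i,w)$, the function $f(i,\cdot)$ is constant on some interval $[w,w+\mu)$ with $\mu>0$.

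For bounded Borel $h$ let
$$L^ah(i,w)=\sum_j\int h(j,w-y)\,q^a_{ij}(dy),\qquad Uh(i,w)=\inf_{a\in A(i)}L^ah(i,w).$$
Let $\mathcal F$ be the set of Borel functions $F$ on $S_R$ with $0\le F\le1-\varphi$ and $F(i,w)=I_{[0,\infty)}(w)$ for $i\in B$. In Case I this is the class in which [11] asserts uniqueness. Since $L^a\varphi\ge\varphi$, the operator $U$ maps $\mathcal F$ into itself.

Finally, put
$$G=1-F^*,\qquad s=G-\varphi,\qquad \ell(x,a)=G(x)-L^aG(x).$$
Thus $G$ is the best probability of success, $s$ is the part of it not yet secured, and $\ell$ is the loss caused by an action.

## 3. Optimal Value and Optimal Policy

We begin with standard facts of positive dynamic programming. Formula (2) below expresses the conserving and equalizing conditions of Dubins and Savage [5].

**Lemma 3.1.** *(i) Let $G_0=\varphi$ and $G_{n+1}=\sup_aL^aG_n$. Then $G_n\uparrow G$, and each $G(i,\cdot)$ is nonincreasing and right continuous.*

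*(ii) $F^*$ is the largest solution in $\mathcal F$ of $F=UF$.*

*(iii) We have $s=0$ on $B\times\mathbb R$ and on $\{\varphi=1\}$. Moreover,*
$$0\le s\le1,\qquad \ell\ge0,\qquad \ell(\cdot,a)+L^as\le s, \tag{1}$$
*and for every policy $\pi$,*
$$F^\pi(x)-F^*(x)=E^\pi_x\sum_{n\ge0}\ell(Z_n,A_n)+\lim_{n\to\infty} E^\pi_x s(Z_n). \tag{2}$$

*Proof.* (i) The action sets are countable, so nearly maximizing actions can be selected measurably. Backward induction therefore gives $G_n(x)=\sup_\pi E_x^\pi\varphi(Z_n)$. Exchanging the suprema over $n$ and $\pi$ gives $G_n\uparrow G$. Both $L^a$ and suprema preserve the property of being nonincreasing and lower semicontinuous in $w$. For a nonincreasing function, lower semicontinuity is right continuity.

(ii) Monotone convergence gives $G=\sup_aL^aG$. Any solution $F\in\mathcal F$ satisfies $F\le U^n(1-\varphi)=1-G_n$.

(iii) The vanishing of $s$ follows from the definitions. Relation (1) follows from $\varphi\le G\le1$, $L^aG\le G$ and $L^a\varphi\ge\varphi$. For (2), let $n\to\infty$ in
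$$G(x)=E^\pi_x\sum_{k<n}\ell(Z_k,A_k)+E_x^\pi s(Z_n)+E_x^\pi\varphi(Z_n).\qquad\square$$

We can now determine exactly when the solution is unique.

**Theorem 3.1.** *The following statements are equivalent.*

*(i) $F^*$ is the only solution in $\mathcal F$ of $F=UF$.*

*(ii) $F^*(i,w)\le\rho(i)$ for all $(i,w)\in S_R$.*

*If every $A(i)$ is finite, they are also equivalent to:*

*(iii) $U^nF\to F^*$ pointwise for every $F\in\mathcal F$.*

*Proof.* Assume (i). The functions $F\in\mathcal F$ which are nondecreasing in $w$ and satisfy $F(i,w)\le\rho(i)$ form a nonempty complete lattice under the pointwise order. Conditioning on the first step gives $\inf_a\sum_jp^a_{ij}\rho(j)\le\rho(i)$, so $U$ maps this lattice into itself. A monotone self-map of a complete lattice has a fixed point (Tarski [14]). By (i) this fixed point is $F^*$, which proves (ii).

Assume (ii). Let $F\in\mathcal F$ be a solution and let $\delta>0$. Let $\pi$ choose at step $n$ an action with $L^aF(Z_n)\le F(Z_n)+\delta2^{-n-1}$. Then $E_x^\pi F(Z_n)\le F(x)+\delta$, while $E_x^\pi F^*(Z_n)\ge F^*(x)$. Since $F=F^*$ on $B\times\mathbb R$ and $F\ge0$,
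$$F^*(x)-F(x)\le\delta+E^\pi_x[\rho(X_n);\,\nu>n]\le\delta+P^\pi_x(n<\nu<\infty).$$
Letting $n\to\infty$ and $\delta\to0$ gives $F^*\le F$. Lemma 3.1(ii) now yields (i).

Clearly (iii) implies (i). For the converse, let $\underline F$ be the least element of $\mathcal F$. If the action sets are finite, $U^n\underline F$ increases to a solution, which is $F^*$ by (i). Then (iii) follows from $U^n\underline F\le U^nF\le1-G_n$. $\square$

The next proof breaks ties by a shortest path rule, a device familiar from finite reachability problems; see [1, Chapter 10].

**Theorem 3.2.** *Let every $A(i)$ be finite. A stationary optimal policy exists under either of the following conditions.*

*(i) $\rho\equiv1$.*

*(ii) Case I holds and, for all $\pi$ and $x$,*
$$P_x^\pi(V<\infty,\ \nu=\infty,\ \text{infinitely many distinct states are visited})=0 .$$

*In particular, one exists in Case I whenever $S$ is finite.*

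*Proof.* Call $a$ *conserving* at $x$ if $\ell(x,a)=0$. Such actions exist at every $x$. By (2), it suffices to find a Borel conserving rule under which $s(Z_n)=0$ eventually, almost surely. Under (i), every Borel conserving rule has this property.

Assume (ii). Call a pair $(i,a)$ *idle* if its reward is almost surely zero. Let $H_0$ be the set of points having a conserving action which is not idle. Let $H_{k+1}$ consist of $H_k$ and all $(i,w)$ having a conserving action $a$ with $p^a_{ij}>0$ for some $(j,w)\in H_k$. These sets are Borel. Put $H=\bigcup_kH_k$.

We claim that $s=0$ off $H$. Let $(i,w)\notin H$; we may suppose $w\ge0$. Choose uniformly at random among the conserving actions at each step. The process stays off $H$ and earns nothing, so $X_n$ is a Markov chain. By (ii), it almost surely enters $B$ or a finite closed class $R$.

For such a class let $g=\max_{j\in R}G(j,w)$. Let $\delta>0$ be a lower bound for the finitely many positive values of $\ell((j,w),a)$ with $j\in R$. Any policy started in $R\times\{w\}$ stays there until it first uses a nonconserving action. Its conditional probability of success is then at most $g-\delta$. Hence $g\le\max\{0,g-\delta\}$, so $g=0$. Under the randomized policy, the bounded martingale $G(Z_n)$ is therefore eventually zero. This proves the claim.

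Define $f$ as follows, always taking the first eligible action. On $H_0$ use a conserving action which is not idle. On $H_{k+1}\setminus H_k$ use an action as in the definition of $H_{k+1}$. Elsewhere use any conserving action.

On $\{V>w\}\cup\{\nu<\infty\}$ we have $s(Z_n)=0$ eventually. On the complementary event, almost surely only finitely many states occur. By the conditional Borel–Cantelli lemma, almost surely on that event, each pair $(i,a)$ used infinitely often is idle, and every $j$ with $p^a_{ij}>0$ is visited infinitely often. In particular, the remaining threshold is eventually a constant $w'$.

Suppose that some infinitely visited state $i$ has $(i,w')\in H_k$, and take the least such $k$. Then $k=0$ contradicts idleness, and $k>0$ contradicts minimality. So $Z_n\notin H$ eventually, and the claim completes the proof. $\square$

## 4. Right Continuous Nearly Optimal Policy

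In this section we assume nothing beyond Section 2. Following Ornstein [10], we fix the policy on larger and larger sets, with summable losses. Ornstein deals with one initial state at each stage. We must deal with a continuum, on which $G$ need not be uniformly attainable with finitely many actions and a bounded horizon. The obstruction lies just to the left of certain thresholds. Lemma 4.1 shows that the significant ones are locally finite in number. Lemma 4.2 shows that a stage can be carried out while increasing the obstruction arbitrarily little.

We use the split line of Alexandroff and Urysohn. Replace each real $w$ by two points $w^-<w^+$, with $w^+<v^-$ when $w<v$, and give the resulting set $\widehat{\mathbb R}$ the order topology. We identify $w^+$ with $w$ and call it a *real point*. We call $w$ the *coordinate* of $w^\pm$. The space is first countable, and the intervals $[u,v^-]$, $u<v$, form a base of compact open sets. A right continuous function on $\mathbb R$ with left limits extends continuously, its value at $w^-$ being the left limit at $w$.

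Put $\widehat S=S\times\widehat{\mathbb R}$, with $S$ discrete. Extend $L^a$ by the convention $w^\pm-y=(w-y)^\pm$. Real points then lead only to real points. Upper semicontinuous functions are Borel on each of the two copies of $\mathbb R$. By dominated convergence and Fatou's lemma, $L^a$ preserves bounded continuous functions and bounded upper semicontinuous functions.

The functions $G,\varphi,s$ and $\ell(\cdot,a)$ extend continuously, with $G$ and $\varphi$ nonincreasing on each line $\{i\}\times\widehat{\mathbb R}$. By density, $\ell=G-L^aG$ and (1) hold on $\widehat S$. At real points, the functions $u_n=G-G_n$ satisfy
$$u_0=s,\qquad u_{n+1}=\inf_a\,[\ell(\cdot,a)+L^au_n],\qquad u_n\downarrow0. \tag{3}$$
Fix finite sets $S_m\uparrow S$ and nonempty finite sets $A_m(i)\uparrow A(i)$. Put $\Omega_m=S_m\times[-m,m^-]$.

A *partial rule* $(D,f)$ consists of a compact open set $D\subset\widehat S$ and a locally constant choice $f$ of actions on $D$. At $x\in D$ only $f(x)$ is *allowed*; outside $D$ every action is allowed. The rule is *regular* if some bounded continuous $\Lambda\ge0$ satisfies
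$$I_D(x)+L^a\Lambda(x)\le\Lambda(x)\quad\text{for all } x \text{ and all allowed } a. \tag{4}$$
The empty rule is regular.

For a partial rule put $c(x,a)=\ell(x,a)I_{D^c}(x)$, and define
$$b_0=s,\qquad b_{n+1}(x)=\inf_{a\text{ allowed}}[c(x,a)+L^ab_n(x)].$$
By (1), the sequence $b_n$ is nonincreasing. We call its limit $b$ the *defect* of the rule. It is upper semicontinuous, $0\le b\le s$, and
$$b(x)=\inf_{a\text{ allowed}}[c(x,a)+L^ab(x)]. \tag{5}$$

**Lemma 4.1.** *Let $b$ be the defect of a regular partial rule.*

*(i) $b=0$ at all real points.*

*(ii) For each $\eta>0$, the set $\{b\ge\eta\}$ has finitely many points in every compact set.*

*Proof.* (i) We work on real points only. Let $\delta>0$, $h=b-\delta\Lambda$ and $\Delta=\max\{0,\sup_Dh\}$. We have $h\le s$. Off $D$, (4) and (5) give $h\le\ell(\cdot,a)+L^ah$ for every $a$. Induction using (3) gives $h\le\Delta+u_n$, so $h\le\Delta$ everywhere. On $D$, with $a=f(x)$,
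$$h(x)\le L^ah(x)-\delta\le\Delta-\delta.$$
Hence $\Delta=0$ and $b\le\delta\Lambda$. Let $\delta\to0$.

(ii) Fix $\theta>0$ and put $M=\max\{1,\sup\Lambda\}$. Partition $D$ into finitely many *cells* $\{i\}\times[u,v^-]$, on each of which $f$ is constant and $\ell(\cdot,f)$ oscillates by at most $\theta/M$. Let $C$ be the finite set of their real endpoints $(i,u)$ and $(i,v)$. By (i) and upper semicontinuity, there is $\gamma>0$ such that
$$b\le\theta\quad\text{on }\{i\}\times[d,d+\gamma]\quad\text{for all }(i,d)\in C. \tag{6}$$

Fix $N\ge1$. A *configuration* $(\sigma,z)$ consists of a nonempty set $\sigma$ of at most $N$ points of one line, whose coordinates differ by at most $\gamma$, and a real point $z\ge\max\sigma$ of that line. Write $x_\sigma=\min\sigma$, and put
$$R(\sigma,z)=\sum_{x\in\sigma}\bigl[b(x)-G(x)+G(z)-\theta\bigr]-\Bigl(2+\frac{N\theta}{M}\Bigr)\Lambda(x_\sigma).$$
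Each summand is at most $1$, since $G(z)\le G(x)$. If some $e\in C$ satisfies $x_\sigma<e\le x$, the summand of $x$ is nonpositive by (6). Such a point $x$ can be deleted without decreasing $R$.

Applying the same transition and the same reward to all points of a configuration gives another configuration. This defines $L^aR$. Let
$$\Delta=\max\bigl\{0,\ \sup\{R(\sigma,z):x_\sigma\in D\}\bigr\}\le N .$$

We first prove by induction that $R(\sigma,z)\le\Delta+Nu_n(z)$ for all configurations. For $n=0$, each summand is at most $G(z)-\varphi(x)\le s(z)$. In the induction step, the case $x_\sigma\in D$ is immediate. If $x_\sigma\notin D$, delete the points of $\sigma\cap D$ as above. At every remaining point, (5) gives $b-G\le L^a(b-G)$ for every $a$. Also $G(z)=\ell(z,a)+L^aG(z)$ and $\Lambda(x_\sigma)\ge L^a\Lambda(x_\sigma)$. Hence
$$R(\sigma,z)\le N\ell(z,a)+L^aR(\sigma,z)\le\Delta+N[\ell(z,a)+L^au_n(z)].$$
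Taking the infimum over $a$ completes the induction. By (3), $R\le\Delta$ for all configurations.

We next show that $R(\sigma,z)\le\Delta-1$ when $x_\sigma\in D$. Delete all points outside the cell of $x_\sigma$. If only $x_\sigma$ remains, then $R\le1-2\Lambda(x_\sigma)\le-1$.

Otherwise, remove also the largest remaining point, obtaining $\sigma'$. Let $z'$ be the real point with the same coordinate as $\max\sigma'$. It lies between $\max\sigma'$ and the removed point. Thus it belongs to the same cell, and $G(z')\ge G(z)$. Consequently $R(\sigma,z)\le1+R(\sigma',z')$. For the action $a$ of that cell and $x\in\sigma'$, we have $b(x)=L^ab(x)$ and $\ell(z',a)-\ell(x,a)\le\theta/M$. Together with (4), this gives
$$R(\sigma',z')\le L^aR(\sigma',z')+\frac{N\theta}{M}-\Bigl(2+\frac{N\theta}{M}\Bigr)\le\Delta-2 .$$
It follows that $\Delta=0$, so $R\le0$ for all configurations.

Finally, let $J=\{i\}\times[u,v^-]$ be an interval with $v-u\le\gamma$ on which $G$ oscillates by at most $\theta$. Suppose that $\sigma\subset J\setminus\{(i,v^-)\}$ consists of $N$ points with $b\ge4\theta$. Let $z\in J$ be the real point with the coordinate of $\max\sigma$. Then
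$$0\ge R(\sigma,z)\ge2N\theta-(2M+N\theta),$$
so $N\le2M/\theta$. The number $\gamma$ does not depend on $N$, and finitely many such intervals $J$ cover any compact set. Take $\theta=\eta/4$. $\square$

In the next lemma we extend a partial rule. Actions which raise the defect are penalized, and this yields statement (iii).

**Lemma 4.2.** *Let $(D,f)$ be a regular partial rule with defect $b$. Let $0<\varepsilon\le1$ and $\eta,\theta>0$, and let $K\subset\{b<\eta\}$ be compact. There are a regular extension $(D',f')$, with $E=D'\setminus D\subset\{s>0\}$, and a continuous function $\Psi$ with $0\le\Psi\le\varepsilon s$, such that:*

*(i) $I_E(x)\ell(x,a)+L^a\Psi(x)\le\Psi(x)$ whenever $(D',f')$ allows $a$ at $x$;*

*(ii) $\Psi<\eta$ on $K$, and $\Psi=\varepsilon s$ off $D'$;*

*(iii) the defect $b'$ of $(D',f')$ satisfies $b'\le b+\theta$.*

*Proof. Step 1: the penalty.* Put $\lambda=1/\theta$ and $\kappa(x,a)=(L^ab(x)-b(x))^+$. By Lemma 4.1(i), $\kappa$ vanishes at real points. By Lemma 4.1(ii), $b(x_n)\to0$ whenever $x_n\to x$ and $x_n\ne x$. Dominated convergence gives the same property for $L^ab$, and hence for $\kappa(\cdot,a)$. Thus $\{\kappa(\cdot,a)\ge t\}$ is locally finite for each $t>0$.

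On the line of $i$ define
$$\kappa_m(x,a)=\sup_{d\in\mathbb R}\ \kappa((i,d^-),a)\,I_{\{i\}\times[d-1/m,\,d^-]}(x).$$
On compact sets this is a uniform limit of finite maxima of continuous functions, so it is continuous. The properties just noted also give $\kappa_m\downarrow\kappa$ pointwise.

*Step 2: the function $\Psi$.* For $x$ on the line of $i$, define
$$T_mh(x)=\begin{cases}\min\{\varepsilon s(x),\,L^{f(x)}h(x)\},&x\in D,\\[2pt] \min\Bigl\{\varepsilon s(x),\ \min\limits_{a\in A_m(i)}\bigl[\ell(x,a)+\lambda\kappa_m(x,a)+\tfrac2m+L^ah(x)\bigr]\Bigr\},&x\in\Omega_m\setminus D,\\[2pt] \varepsilon s(x),&\text{otherwise.}\end{cases}$$
The functions $T_m^n(\varepsilon s)$ are nonnegative, continuous, and nonincreasing in both $m$ and $n$. Decreasing limits commute with infima and with $L^a$. So, as $m\to\infty$, these functions decrease to $T^n(\varepsilon s)$, where
$$Th=\min\Bigl\{\varepsilon s,\ \inf_{a\text{ allowed}}[c+\lambda\kappa I_{D^c}+L^ah]\Bigr\}.$$
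We claim that
$$T^n(\varepsilon s)\le b+(1+\lambda)(b_n-b). \tag{7}$$
For $n=0$ this follows from $b\le b_0=s$. For an allowed action, put $g=c+L^ab-b$. By (5), $g\ge0$, and therefore $\kappa\le g$. Hence
$$c+\lambda\kappa+L^a[b+(1+\lambda)(b_n-b)]\le b+(1+\lambda)(c+L^ab_n-b).$$
Taking the infimum over allowed actions proves (7) by induction.

It follows that the continuous functions $T_m^m(\varepsilon s)$ decrease to a limit not exceeding $b$. By compactness we can fix $m$ such that $\Psi=T_m^m(\varepsilon s)$ satisfies $\Psi<\eta$ on $K$. Note that $T_m\Psi\le\Psi\le\varepsilon s$.

*Step 3: the extension.* Let $E_0$ be the set of $x\in\Omega_m\setminus D$ at which
$$\ell(x,a)+\lambda\kappa_m(x,a)+\tfrac2m+L^a\Psi(x)\le\Psi(x)$$
for some $a\in A_m(i)$. This set is compact. Each of its points has a compact open neighbourhood in $\Omega_m\setminus D$ on which the same action satisfies
$$\ell(\cdot,a)+\lambda\kappa_m(\cdot,a)+\tfrac1m+L^a\Psi\le\Psi. \tag{8}$$
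Take a finite subcover and make it disjoint. Let $E$ be its union, put $D'=D\cup E$, and extend $f$ to $f'$ by the corresponding actions. By (8), $\varepsilon s\ge\Psi\ge1/m$ on $E$.

Off $D'$, the inequality $T_m\Psi\le\Psi$ forces $\Psi=\varepsilon s$. This proves (ii). It also gives (i) off $D'$, since $L^a\Psi\le\varepsilon L^as\le\varepsilon s$. On $D$, the same bound gives $L^{f(x)}\Psi(x)=T_m\Psi(x)\le\Psi(x)$. On $E$, (i) follows from (8). The function $\Lambda+m\Psi$ satisfies (4) for $(D',f')$, so the extension is regular.

*Step 4: the new defect.* Put $h=b'-\theta\Psi$ and $\Delta=\max\{0,\sup_E(h-b)\}$. Off $E$, the two rules have the same allowed actions and the same function $c$. By (5) for $b'$ and by (i), we have $h\le c+L^ah$ there for every allowed $a$. Also $h\le s$ everywhere, and $h\le b+\Delta$ on $E$. Induction gives $h\le b_n+\Delta$, and so $h\le b+\Delta$ everywhere.

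On $E$, with $a=f'(x)$, we have $b'=L^ab'$. Multiplying (8) by $\theta$, we obtain
$$h\le L^ah-\kappa-\frac\theta m\le L^ab+\Delta-\kappa-\frac\theta m\le b+\Delta-\frac\theta m .$$
Hence $\Delta=0$, and $b'\le b+\theta\Psi\le b+\theta$. $\square$

We now prove the main theorem.

**Theorem 4.1.** *In either case of Section 2, for every $\varepsilon\in(0,1)$ there is a right continuous stationary policy $\pi=f^\infty$ such that*
$$F^\pi(i,w)\le F^*(i,w)+\varepsilon\bigl(1-F^*(i,w)\bigr)\qquad\text{for all }(i,w)\in S\times\mathbb R .$$

*Proof. Step 1: construction.* Put $\varepsilon_k=\varepsilon2^{-k}$ and $\eta_k=\varepsilon_k/k$ for $k\ge1$. Start from the empty rule $(D_0,f_0)$. Given a regular rule $(D_{k-1},f_{k-1})$ with defect $b^{(k-1)}$, define subsets of $S_R$ by
$$P_k=\{(i,d):b^{(k-1)}(i,d^-)\ge\eta_k\},\qquad P_k'=\{(i,d):b^{(k-1)}(i,d^-)\ge\eta_{k+1}/2\}.$$
By Lemma 4.1, each of them has finitely many points in every bounded interval of every line. For each $(i,d)\in P_k$ we can therefore choose $\delta_k(i,d)\in(0,1/k]$ such that
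$$\bigl(\{i\}\times[d-\delta_k(i,d),\,d)\bigr)\cap P_k'=\emptyset. \tag{9}$$
The set
$$K_k=\Omega_k\setminus\bigcup_{(i,d)\in P_k}\{i\}\times[d-\delta_k(i,d),\,d^-]$$
is compact, and $b^{(k-1)}<\eta_k$ on it. Apply Lemma 4.2 with $\varepsilon_k$, $\eta_k$, $K_k$ and $\theta=\eta_{k+1}/2$. This gives $(D_k,f_k)$, $E_k$ and $\Psi_k$. By statement (iii) of that lemma,
$$P_{k+1}\subset P_k'. \tag{10}$$

*Step 2: every real point belongs to infinitely many $K_k$.* Suppose that $(i,w)$ does not. For all large $k$ there is then $(i,d_k)\in P_k$ with $d_k-\delta_k(i,d_k)\le w<d_k$. By (10), $(i,d_{k+1})\in P_k'$. Since $d_{k+1}>w$, (9) forces $d_{k+1}\ge d_k$. This is incompatible with $w<d_k\le w+1/k$ for all large $k$.

*Step 3: the policy.* Let $x$ be a real point outside $\bigcup_kD_k$. By Step 2, $\varepsilon_ks(x)=\Psi_k(x)<\eta_k$ for infinitely many $k$, so $s(x)=0$. Conversely, $s>0$ on every $D_k$.

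Define $f=f_k$ on the real points of $D_k$. On $\{s=0\}$, let $f(i,w)$ be a fixed action of $A(i)$. The rule $f$ is locally constant from the right on each $D_k$. If $s(i,w)=0$, then either $\varphi(i,w)=1$ or $G(i,w)=0$. Each of these equalities persists on a right neighbourhood of $w$. Thus $f$ is Borel and right continuous, and each $(D_k,f_k)$ allows its actions. Let $\pi=f^\infty$.

*Step 4: the estimate.* Fix $x\in S_R$. Iterating Lemma 4.2(i) gives
$$E_x^\pi\sum_nI_{E_k}(Z_n)\,\ell(Z_n,A_n)\le\Psi_k(x)\le\varepsilon_ks(x).$$
By (1), $\ell=0$ on $\{s=0\}$. Summing over $k$, we see that the first term on the right of (2) is at most $\varepsilon s(x)$.

For the second term, take $k$ with $x\in K_k$. The sequence $\Psi_k(Z_n)$ is a nonnegative supermartingale, so
$$\varepsilon_kE_x^\pi[s(Z_n);\,Z_n\notin D_k]\le\Psi_k(x)<\eta_k .$$
By (4), $\sum_nP_x^\pi(Z_n\in D_k)<\infty$. Hence $\lim_nE^\pi_xs(Z_n)\le\eta_k/\varepsilon_k=1/k$. By Step 2, this limit is zero. Formula (2) now gives
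$$F^\pi(x)-F^*(x)\le\varepsilon s(x)\le\varepsilon\bigl(1-F^*(x)\bigr).\qquad\square$$

**Remark 4.1.** The countable set $S$ cannot be replaced by a Borel space. A problem of reaching a goal is a threshold problem with $w=0$ and a unit reward at the goal, so the example of [3] applies.

## 5. Examples

The first two examples show that $\varepsilon$ cannot be removed from Theorem 4.1. The third shows that non-explosion does not imply uniqueness in our model. The fourth shows that one cannot ask for finitely many changes of action on bounded intervals. In all of them $B=\{0\}$.

**Example 5.1.** Let $S=\{0,1\}$ and $A(1)=\{a_1,a_2\}$. Both actions have reward rate $1$ and lead to $0$. Their sojourn distribution functions on $(0,1]$ are
$$\Phi_1(t)=t,\qquad \Phi_2(t)=t+\tfrac1{10}t^3\sin(\pi/t).$$
The second is a distribution function, because $\Phi_2(0+)=0$, $\Phi_2(1)=1$ and $\Phi_2'\ge1-(3+\pi)/10>0$. All the assumptions of [11] hold.

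For $0<w<1$ we have $F^*(1,w)=\min\{\Phi_1(w),\Phi_2(w)\}$. An optimal policy must choose $a_1$ when $\sin(\pi/w)>0$ and $a_2$ when $\sin(\pi/w)<0$. Its first decision is therefore constant on no interval $[0,\mu)$, and no optimal policy is right continuous. The step of [11] which fails is Lemma 3.2 of that paper: finitely many right continuous functions need not have a minimizing index that is locally constant from the right.

**Example 5.2.** Let $S=\{0,1,2,\dots\}$, in Case I. At $i\ge1$, action $a_1$ earns nothing and leads to $i+1$ after unit time. Action $a_2$ has reward rate $1$ and leads to $0$ after an exponential time with mean $i$.

Then $F^*(i,w)=\rho(i)=0$ for $i\ge1$. By Theorem 3.1, the optimality equation has a unique solution, although transience fails. For $w>0$ every policy has $F^\pi(i,w)>0$, so no policy is optimal. The only conserving action at such a point is $a_1$, and using it forever gives threshold probability $1$. The policy which uses $a_2$ exactly when $w<\varepsilon i$ is stationary and right continuous. It satisfies $F^\pi(i,w)\le1-e^{-\varepsilon}\le\varepsilon$ for all $i\ge1$ and all $w$.

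**Example 5.3.** Keep only the states $0$ and $1$ of Example 5.2, and let $a_1$ return to $1$. Then $\rho(1)=0$, while $F^*(1,w)=1-e^{-w}$ for $w\ge0$. The condition of Theorem 3.1 fails, and indeed every $F\in\mathcal F$ with $F\le F^*$ solves $F=UF$. Theorem 3.2 still applies, and always choosing $a_2$ is optimal.

**Example 5.4.** Let $S=\{0,1\}$ and $A(1)=\{2,3,\dots\}$. Action $n$ earns exactly $1-1/n$ and leads to $0$. Then $G(1,w)=I_{\{w<1\}}$. Any policy as in Theorem 4.1 must use infinitely many different actions as $w\uparrow1$. Correspondingly, the defect of the empty rule equals $1$ at $(1,1^-)$.

## References

[1] C. Baier, J.-P. Katoen, *Principles of Model Checking*, MIT Press, Cambridge (2008).

[2] A. Bhabak, B. Bose, C. Pal, S. Saha, Partially observable semi-Markov zero-sum stopping game with first-passage risk probability criterion, arXiv:2611.36582 (2026).

[3] D. Blackwell, S. Ramakrishnan, Stationary plans need not be uniformly adequate for leavable, Borel gambling problems, *Proc. Amer. Math. Soc.*, **102** (1988), 1024-1027.

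[4] L.E. Dubins, A.P. Maitra, W.D. Sudderth, Invariant gambling problems and Markov decision processes, In: *Handbook of Markov Decision Processes*, Kluwer, Boston (2002), Chapter 13.

[5] L.E. Dubins, L.J. Savage, *How to Gamble if You Must*, McGraw-Hill, New York (1965).

[6] E.B. Frid, On a problem of D. Blackwell from the theory of dynamic programming, *Theory Probab. Appl.*, **15** (1970), 719-722.

[7] Y. Huang, X. Guo, Optimal risk probability for first passage models in semi-Markov decision processes, *J. Math. Anal. Appl.*, **359** (2009), 404-420.

[8] R. Mayr, E. Munday, Strategy complexity of point payoff, mean payoff and total payoff objectives in countable MDPs, *Log. Methods Comput. Sci.*, **19** (2023); arXiv:2203.07079.

[9] Y. Ohtsubo, Optimal threshold probability in undiscounted Markov decision processes with a target set, *Appl. Math. Comput.*, **149** (2004), 519-532.

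[10] D. Ornstein, On the existence of stationary optimal strategies, *Proc. Amer. Math. Soc.*, **20** (1969), 563-569.

[11] M. Sakaguchi, Y. Ohtsubo, Optimal threshold probability and policy iteration in semi-Markov decision processes, *Int. J. Pure Appl. Math.*, **59** (2010), 225-242.

[12] M. Schäl, W. Sudderth, Stationary policies and Markov policies in Borel dynamic programming, *Probab. Theory Related Fields*, **74** (1987), 91-111.

[13] W.D. Sudderth, On the existence of good stationary strategies, *Trans. Amer. Math. Soc.*, **135** (1969), 399-414.

[14] A. Tarski, A lattice-theoretical fixpoint theorem and its applications, *Pacific J. Math.*, **5** (1955), 285-309.

[15] X. Wen, J. Cui, H. Huo, The risk probability optimal problem for infinite discounted semi-Markov decision processes, *Kybernetika*, **61** (2025), 447-466.

[16] D.J. White, Minimizing a threshold probability in discounted Markov decision processes, *J. Math. Anal. Appl.*, **173** (1993), 634-646.

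[17] C. Wu, Y. Lin, Minimizing risk models in Markov decision processes with policies depending on target values, *J. Math. Anal. Appl.*, **231** (1999), 47-67.
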